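# A Short Proof of the Prediction and Control Rates for Gradient-Based Adaptation in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zheng, Liu and Guo (2026) obtained almost sure prediction and tracking rates for a stochastic gradient algorithm applied to nonlinear systems, assuming weak convexity but no excitation. We give a simpler proof of both of their theorems. One positive supermartingale shows that the accumulated loss is negligible relative to any unbounded non-decreasing sequence that dominates the reciprocal step size. One choice of this sequence gives the prediction theorem. A second choice, which contains the accumulated loss itself, gives the control theorem, with no preliminary proof of stability and no recursion for the outputs. We also correct the prediction bound in the degenerate case where its normalizing sequence is bounded.

## 1. Introduction

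In adaptive control, the accuracy of the predictor and the size of the signals depend on each other. Prediction errors are bounded in terms of the regressors, and under feedback the regressors are driven by the prediction errors. Every convergence proof has to resolve this circular dependence.

For linear systems and the stochastic gradient (SG) algorithm, Goodwin et al. (1981) did so by absorption: the accumulated error is negligible relative to the regressor energy, which is in turn bounded by a multiple of the time plus the accumulated error. The deterministic version, in which the regressor is bounded by the largest past error, is known as the key technical lemma (Goodwin and Sin, 1984). Convergence rates have usually required finer estimates of the individual regressors, as in the analysis of least-squares regulators by Guo (1995).

For nonlinear systems, Dai et al. (2025) obtained a prediction rate under saturated observations by enlarging the SG gain. Liu et al. (2026) treated general weakly convex losses and obtained both a prediction rate and a closed-loop tracking rate. Their prediction proof applies the theorem of Robbins and Siegmund (1971) and Kronecker's lemma. Their control proof then distinguishes two cases, bounds the gradients through a time-varying recursion for the outputs, proves mean-square stability by a separate argument, and finally derives the rate. Subsequent work by Zhang et al. (2026) and Li (2026) concerns least-squares estimators under different hypotheses. We know of no other proof of the two SG theorems.

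This paper reproves both theorems for the same algorithm and under the same assumptions.

- For prediction, we keep the usual one-step inequality and turn it directly into a positive supermartingale. The only limit theorem needed is Doob's. The conclusion is stated pathwise, for an arbitrary comparison sequence.
- For control, where most of the saving lies, we put the accumulated loss $S_n$ into the comparison sequence. If $T_n$ is the desired rate, this gives $S_n=o(T_n+S_n)$ and hence $S_n=o(T_n)$. The absorption idea is that of Goodwin et al. Our observation is that it can be applied directly at the scale $T_n$, to both terms of the step-size denominator at once. This removes the case distinction, the output recursion and the stability argument.

Section 2 fixes the setting and Section 3 contains the proofs. Section 4 gives an example for the degenerate case, and Section 5 concludes.

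## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\tau$ for transposition and $\{\mathcal F_k\}$ for the filtration. The symbols $O(\cdot)$ and $o(\cdot)$ refer to large times along a sample path. Their constants, like the generic constant $C$, may depend on the path.

We use two textbook results.

- **Doob's theorem** (Doob, 1953). A non-negative supermartingale converges a.s. to a finite limit.
- **Chow's strong law** (Chow, 1965; Hall and Heyde, 1980, Theorem 2.18). If $\{\xi_k,\mathcal F_k\}$ is a martingale difference sequence and $\sum_k k^{-s}\,\mathbb E[|\xi_k|^s\mid\mathcal F_{k-1}]<\infty$ a.s. for some $s\in[1,2]$, then $\sum_{k\le n}\xi_k=o(n)$ a.s.

### 2.2 Model and Assumptions

The setting is that of Liu et al. (2026). The scalar output obeys

$$
y_{k+1}=g(\phi_k,\theta^*,e_{k+1}), \tag{1}
$$

where $\theta^*\in\mathbb R^d$ is unknown, $e_{k+1}$ is noise, and $y_k$ and the regressor $\phi_k$ are $\mathcal F_k$-measurable. A parameter $\theta$ yields the prediction $f(\phi_k,\theta)$, and $f(\phi_k,\theta^*)$ is the optimal prediction. For a non-negative loss $\mathcal L(y,x)$, put

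$$
J_k(\theta)=\mathcal L\big(f(\phi_k,\theta^*),f(\phi_k,\theta)\big).
$$

Gradients of $f$ and $J_k$ are taken in $\theta$, and $\nabla_x\mathcal L$ is the derivative in the second argument. If $\theta_k$ is the estimate at time $k$, the gradient noise is

$$
w_{k+1}=\nabla_x\mathcal L\big(y_{k+1},f(\phi_k,\theta_k)\big)-\nabla_x\mathcal L\big(f(\phi_k,\theta^*),f(\phi_k,\theta_k)\big). \tag{2}
$$

**Assumption 1.** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence. With $v_k=\mathbb E[w_{k+1}^2\mid\mathcal F_k]$ and some $\alpha>2$,

$$
\sup_k v_k<\infty,\qquad \sup_k\mathbb E\big[|w_{k+1}|^\alpha\mid\mathcal F_k\big]<\infty\quad\text{a.s.}
$$

**Assumption 2.** There are constants $\delta,c_1>0$ and $c_2\ge0$ such that, for all $k$ and $\theta$,

$$
\nabla J_k(\theta)^\tau(\theta-\theta^*)\ge\delta J_k(\theta),
$$

$$
\big(\nabla_x\mathcal L(f(\phi_k,\theta^*),f(\phi_k,\theta))\big)^2\le c_1J_k(\theta)+c_2 .
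$$

**Remark 1.** The moment of order $\alpha$ is needed only in the control theorem. It enters through the standard bound

$$
\sum_{k=0}^n w_{k+1}^2=O(n)\quad\text{a.s.}, \tag{3}
$$

which the original proof also uses. To verify it, apply Chow's law with $s=\min\{\alpha/2,2\}>1$ to $\xi_{k+1}=(w_{k+1}^2-v_k)\mathbb I_{[v_k\le k]}$. The conditional $s$-th moments of these variables are a.s. bounded in $k$. Since $v_k$ is a.s. bounded, the indicator is eventually one, and (3) follows.

## 3. Main Results

### 3.1 Adaptive Prediction

Let $\rho(x)=x^{\beta_1}\log^{\beta_2}x$ for $x>1$, and let $a_k=\|\nabla f(\phi_k,\theta_k)\|^2$. Starting from an arbitrary $\theta_0$, the algorithm of Liu et al. (2026) is

$$
\begin{aligned}
\theta_{k+1}&=\theta_k-\mu_k\nabla f(\phi_k,\theta_k)\,\nabla_x\mathcal L\big(y_{k+1},f(\phi_k,\theta_k)\big),\\
\mu_k&=\frac{\mu}{\rho(r_k)+a_k},\qquad r_k=\beta_3+\sum_{t=1}^k a_t .
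\end{aligned} \tag{4}
$$

Throughout, $0<\mu<\min\{1,2\delta/c_1\}$, $\beta_3>1$, and

$$
\beta_1=\tfrac12,\ \beta_2>\tfrac12\qquad\text{or}\qquad \tfrac12<\beta_1\le1,\ \beta_2=0 .
$$

In both cases $\rho$ is positive and increasing, $\int_{\beta_3}^\infty\rho(x)^{-2}dx<\infty$, and $\rho(x)/x$ is eventually non-increasing. We use no other property of $\rho$. Write

$$
\tilde\theta_k=\theta_k-\theta^*,\qquad \ell_k=J_k(\theta_k),\qquad S_n=\sum_{k=0}^n\ell_k .
$$

**Theorem 1.** *Under Assumptions 1–2, almost every sample path has the following two properties.*

*(i) $\|\tilde\theta_n\|$ converges to a finite limit.*

*(ii) For every positive non-decreasing sequence $\{B_n\}$ with $\rho(r_n)+a_n=O(B_n)$, we have $S_n=o(B_n)$ if $B_n\to\infty$, and $S_n=O(1)$ otherwise.*

*In particular, let $\{d_n\}$ be positive and non-decreasing, with $\sup_{\theta\in D}\|\nabla f(\phi_n,\theta)\|^2=O(d_n)$ a.s. for each compact set $D$. Then*

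$$
S_n=o\big(r_n^{\beta_1}\log^{\beta_2}r_n+d_n\big) \tag{5}
$$

*a.s. on the event $\{r_n+d_n\to\infty\}$, and $S_n=O(1)$ a.s. on its complement.*

**Proof.** Let $h_k=\nabla_x\mathcal L(f(\phi_k,\theta^*),f(\phi_k,\theta_k))$. Then $\nabla J_k(\theta_k)=h_k\nabla f(\phi_k,\theta_k)$ and

$$
\tilde\theta_{k+1}=\tilde\theta_k-\mu_k(h_k+w_{k+1})\nabla f(\phi_k,\theta_k).
$$

Put $\kappa=2\delta-c_1\mu>0$ and $b_k=(c_2+v_k)\mu_k^2a_k$. Assumptions 1–2 and the inequality $\mu_ka_k\le\mu$ give

$$
\begin{aligned}
\mathbb E\big[\|\tilde\theta_{k+1}\|^2\mid\mathcal F_k\big]
&=\|\tilde\theta_k\|^2-2\mu_k\nabla J_k(\theta_k)^\tau\tilde\theta_k+\mu_k^2a_k(h_k^2+v_k)\\
&\le\|\tilde\theta_k\|^2-\kappa\mu_k\ell_k+b_k .
\end{aligned} \tag{6}
$$

Since $a_k=r_k-r_{k-1}$ for $k\ge1$, we have $\sum_{k\ge1}\mu_k^2a_k\le\mu^2\int_{\beta_3}^\infty\rho(x)^{-2}dx$. Hence $\sum_kb_k<\infty$ a.s.

Now set

$$
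X_n=1+\|\tilde\theta_n\|^2+\kappa\sum_{k<n}\mu_k\ell_k .
$$

Because $X_n\ge1$, (6) gives $\mathbb E[X_{n+1}\mid\mathcal F_n]\le(1+b_n)X_n$. Thus $X_n\big/\big(X_0\prod_{k<n}(1+b_k)\big)$ is a positive supermartingale starting at one, and it converges a.s. The product has a finite limit a.s., so $X_n$ does too. The increasing partial sums in $X_n$ are therefore bounded, that is, $\sum_k\mu_k\ell_k<\infty$. Subtracting them from $X_n$ proves (i).

Fix such a path, and let $\{B_n\}$ be as in (ii). Then $1/\mu_k\le CB_k$ for large $k$. For large $m$ and all $n>m$, it follows that

$$
S_n\le S_m+CB_n\sum_{k>m}\mu_k\ell_k . \tag{7}
$$

If $B_n$ is bounded, so is $S_n$. Otherwise divide by $B_n$, let $n\to\infty$, and then let $m\to\infty$. This proves (ii).

Finally, by (i), the estimates stay in some closed ball of integer radius about $\theta^*$. Almost surely, the hypothesis on $d_n$ holds for all of these countably many balls. Hence $a_n=O(d_n)$, and (ii) applies with $B_n=\rho(r_n)+d_n$. ∎

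**Remark 2.** Theorem 1 of Liu et al. (2026) consists of (i) and (5), with the sum starting at $k=1$ and without the condition $r_n+d_n\to\infty$. If $r_n+d_n$ is bounded, their bound would force every loss in the sum to vanish, and Section 4 shows that this can fail. The condition therefore excludes only paths on which their bound is false or trivial. If $\{d_n\}$ is allowed to depend on $D$, the same proof applies with the sequence attached to a ball containing the estimates.

**Remark 3.** Inequality (6) and the integral comparison are standard and also appear in the original proof. Division by a product is a device of Robbins and Siegmund (1971). Adding $1$ to $X_n$ lets it handle the additive error $b_n$, so their stopping-time argument is not needed. Inequality (7) is the usual proof of Kronecker's lemma for non-negative terms. We claim no novelty for these devices. What matters below is that (ii) holds for all sequences $\{B_n\}$ simultaneously, so $B_n$ may depend on $S_n$.

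### 3.2 Adaptive Control

In (1), take $\phi_k=[y_k,\dots,y_{k-p+1},u_k,\dots,u_{k-q+1}]^\tau$, where $u_k$ is the input. Let $\mathcal L(y,x)=(y-x)^2$, so that $f(\phi_k,\theta^*)=\mathbb E[y_{k+1}\mid\mathcal F_k]$. Let $\{\alpha_k\}$ be a positive non-decreasing deterministic sequence with

$$
w_k^2=O(\alpha_k)\ \text{ a.s.},\qquad \alpha_{k+1}=O(\alpha_k). \tag{8}
$$

The remaining hypotheses of Liu et al. (2026) are a minimum-phase condition and a linear growth condition.

**Assumption 3.** For some $\lambda\in(0,1)$,

$$
u_{k-1}^2=O\Big(\sum_{t=0}^k\lambda^{k-t}(y_t^2+w_t^2)\Big)\quad\text{a.s.}
$$

**Assumption 4.** For each bounded set of parameters there are $K_1,K_2>0$ such that $\|\nabla f(\phi,\theta)\|\le K_1+K_2\|\phi\|$ for all $\theta$ in that set and all $\phi\in\mathbb R^{p+q}$.

Given a bounded deterministic reference $\{y_k^*\}$, the input $u_k$ is an $\mathcal F_k$-measurable solution of the certainty-equivalence equation

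$$
f(\phi_k,\theta_k)=y_{k+1}^* . \tag{9}
$$

As in the original theorem, this control law is taken to be well defined.

**Theorem 2** (Liu et al., 2026). *Under Assumptions 1–4, the closed loop (1), (4), (9) satisfies*

$$
\frac1n\sum_{k=0}^n\big(\mathbb E[y_{k+1}\mid\mathcal F_k]-y_{k+1}^*\big)^2=o\Big(\frac{\log^{\beta_2}n}{n^{1-\beta_1}}+\frac{\alpha_n}{n}\Big)\quad\text{a.s.} \tag{10}
$$

**Proof.** By (9), the left side of (10) is $S_n/n$. Fix a path on which (3), (8), Assumption 3 and Theorem 1(i)–(ii) hold, and put

$$
z_k=1+w_{k+1}^2+\ell_k .
$$

For the squared loss, (2) reads $y_{k+1}=f(\phi_k,\theta^*)-w_{k+1}/2$. Also $|f(\phi_k,\theta^*)-y_{k+1}^*|^2=\ell_k$. Hence $y_{k+1}^2+w_{k+1}^2\le Cz_k$.

Every squared entry of $\phi_k$ is $O\big(\sum_{t=0}^{k+1}\lambda^{k+1-t}(y_t^2+w_t^2)\big)$. For an input this is Assumption 3, and for an output one term of the sum suffices. The delays cost at most a factor $\lambda^{-(p+q)}$. Since $\theta_k$ is bounded and $z_k\ge1$, Assumption 4 gives

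$$
a_k\le C\sum_{t=0}^k\lambda^{k-t}z_t,\qquad k\ge0. \tag{11}
$$

The weights in (11) are summable, and $\ell_t\le S_n$ for $t\le n$. By (8) and (3), respectively,

$$
\begin{aligned}
a_n&=O\Big(\max_{t\le n}z_t\Big)=O(\alpha_n+S_n),\\
r_n&=O\Big(\sum_{t\le n}z_t\Big)=O(n+S_n).
\end{aligned} \tag{12}
$$

For large $n$, we have $\rho(x)\le\rho(n)$ when $1<x\le n$, and $\rho(x)\le x\rho(n)/n$ when $x\ge n$. As $\rho(n)/n$ is bounded,

$$
\rho(r_n)\le\rho(n)+r_n\frac{\rho(n)}{n}=O\big(\rho(n)+S_n\big). \tag{13}
$$

By (12) and (13), Theorem 1(ii) applies to $B_n=\rho(n)+\alpha_n+S_n$, $n\ge2$, which increases to infinity. It gives

$$
S_n=o\big(\rho(n)+\alpha_n+S_n\big).
$$

Moving the term $o(S_n)$ to the left yields $S_n=o(\rho(n)+\alpha_n)$, which is (10). ∎

**Remark 4.** Before deriving the rate, Liu et al. (2026) prove $a_n=O(\alpha_n)+o(\rho(r_n))$ in their equations (24)–(29), and $r_n=O(n)$ in their equations (30)–(35). Each of these needs its own argument to eliminate the prediction errors from the right side. In (12) the errors are left in place, and they are eliminated only once, in the last line of the proof.

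Stability now follows from the rate. By (3), $\alpha_k=k+1$ satisfies (8), so $S_n=o(n)$. Assumption 3 then gives $\sum_{k\le n}(y_k^2+u_k^2)=O(\sum_{k\le n}z_k)=O(n)$ a.s.

**Remark 5.** Since no output recursion is used, the weights in Assumption 3 need not be geometric. Replace $\lambda^{k-t}$ by $\gamma_{k-t}$, where $\gamma_j\ge0$ and $\sum_j\gamma_j<\infty$. Then (11) holds with weights formed from finitely many shifts of $\gamma$ and of the unit impulse. These weights are summable, so (12) and Theorem 2 remain valid.

## 4. An Example

The algorithm is unchanged, so we refer to Liu et al. (2026) for experiments. Here we show that the bounded case in Theorem 1 has to be stated separately.

Consider the scalar model $y_{k+1}=\phi_k\theta^*+e_{k+1}$ with independent standard normal noise, $f(\phi,\theta)=\phi\theta$ and squared loss. Assumptions 1–2 hold with $\delta=2$, $c_1=4$ and any $c_2\ge0$. Let $\theta^*=0$, $\theta_0=1$, $\phi_1=1$, and $\phi_k=0$ for $k\ne1$.

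Then $\theta_1=1$ and $\ell_1=1$, while all other losses vanish. Thus $S_n=1$ and $r_n=\beta_3+1$ for every $n\ge1$, and $d_n=1$ is admissible. The ratio $S_n/(\rho(r_n)+d_n)$ is a positive constant. So $O(1)$ cannot be improved to (5) in the bounded case. Theorem 2 is unaffected, because its comparison sequence always diverges.

## 5. Conclusion

Both rates of Liu et al. (2026) follow from one pathwise comparison, which comes from one positive supermartingale. The choice $B_n=\rho(r_n)+d_n$ gives the prediction rate, and the choice $B_n=\rho(n)+\alpha_n+S_n$ gives the tracking rate. Closed-loop stability is a corollary, and the same proof covers minimum-phase bounds with any summable weights.
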